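# Relative-Error Limits for Self-Tuning Histograms under Data-Dependent and Uniform Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Viswanathan, Jain, Laxman and Arasu evaluate self-tuning histograms by average relative error, on range queries whose centers either follow the data or are uniform. We determine the best worst-case error attainable from $N$ records of exact feedback in these models. The dimension $d\ge2$ is fixed, query sides are at least a constant fraction of the domain, and the bounds match up to factors polylogarithmic in $N$ and the domain size.

When centers follow the data, the optimal error is $N^{-3/4}$ for queries of fixed size and $N^{-3d/(4d-2)}$ for sizes with a bounded density. A signed Haar-sparse histogram attains both rates. If centers follow the data only up to a factor of two, the rates become $N^{-1/2}$ and $N^{-d/(2d-1)}$.

Uniform centers bring a curse of dimensionality. On large tables every learner has error $\Omega(N^{-1/d})$. For independent uniform side lengths varying by a factor of two, this exponent is attained, with a logarithmic dependence on the table size that is also necessary. On that workload, over a fine enough domain, every learner that outputs a histogram has constant error until $N$ is proportional to the table size.

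## 1 Introduction

A query optimizer needs to know roughly how many records satisfy a range predicate. Self-tuning histograms [1, 3, 12] supply such estimates without reading the table. They are fitted to *query feedback records* (QFRs), each consisting of an executed query and its exact cardinality.

Viswanathan, Jain, Laxman and Arasu [15] treat QFRs as training examples and give two learners, EquiHist and SpHist. Their experiments use data-dependent and uniform query centers. They report the *average relative error*, which divides each error by the true cardinality or by a floor $\tau=100$, whichever is larger.

Their theorems say little about this measure. Relative error is $1/\tau$-Lipschitz, so on a table of $M$ records their sample bound for excess error $\epsilon$ contains the factor $(M/\tau\epsilon)^4$. Later guarantees [7, 11, 16] concern additive error, and converting them also loses a power of $M/\tau$. We ask how small the measured quantity can be made by any learner.

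The table gives the answer for fixed $d\ge2$, sides bounded below, sufficiently fine domains and worst-case data, up to polylogarithmic factors in $N$ and the domain size. "Diffuse" sizes include every law with a bounded density.

| Query centers | Query sizes | Optimal error |
|---|---|---|
| drawn from the data | fixed | $N^{-3/4}$ |
| drawn from the data | diffuse | $N^{-3d/(4d-2)}$ |
| within a factor 2 of the data | fixed | $N^{-1/2}$ |
| within a factor 2 of the data | diffuse | $N^{-d/(2d-1)}$ |
| uniform, with $M\ge\tau N$ | half-sides uniform on $[a,2a]^d$ | $\min\{1,\ N^{-1/d}\log(M/\tau)\}$ |

There are three contributions.

*1. Lower bounds.* One construction gives all five lower bounds. It hides signs in small blocks that a query can detect only by placing a corner inside them.

*2. Matching learners.* Data-dependent centers are a sample of the table. For fixed sizes, the sample alone and a fit to the feedback alone each guarantee no better than $N^{-1/2}$. Our algorithm CalHist combines them to reach $N^{-3/4}$. The same algorithm attains the second row and, with clipping, the next two. A different learner attains the last row.

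*3. A limit specific to histograms.* In the last row, on domains of side $\Omega(N)$, a learner that outputs a histogram needs $N=\Omega(M/\tau)$ to get below a constant error, however many buckets it uses. An unrestricted learner needs only polylogarithmically many QFRs.

**Outline:** Section 2 fixes notation. Section 3 gives the models, theorems and algorithms. Section 4 draws consequences for existing methods, Section 5 reviews earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Notation and Preliminaries

We scale the domain to $G=\{1/r,2/r,\dots,1\}^d$, with $r$ a power of two. A relation is a multiset of $M\ge1$ points of $G$, and $\mu$ is its frequency vector divided by $M$. For vectors $\nu,f\in\mathbb R^G$ we write $\nu(f)=\sum_x\nu(x)f(x)$, and we identify sets with their indicators. Inequalities between vectors are coordinatewise.

A query is a box $Q(c,\ell)=\prod_i[c_i-\ell_i,c_i+\ell_i]$ with center $c\in[0,1]^d$. It may extend beyond the domain. Its indicator on $G$ is $q$, and its selectivity is $s(Q)=\mu(q)$. Its enlargement by $h$ is $Q^h=Q(c,\ell+h\mathbf 1)$.

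**Histograms:** A histogram is a vector $\nu\in\mathbb R^G$, and it answers $Q$ by $\nu(q)$. Entries may be negative, as they may in EquiHist and SpHist.

**Haar wavelets:** We use the tensor Haar basis on $G$, scaled to take values in $\{0,\pm1\}$. Let $\hat f$ be the coefficient vector of $f$, so that $f(x)=\langle\hat f,V_x\rangle$, where $V_x$ lists the values of the basis functions at $x$. Put $\langle f,g\rangle_\Psi=\langle\hat f,\hat g\rangle$ and $L=(1+\log_2r)^d$.

In one dimension a point meets one wavelet per level. An interval has constant coefficient at most 1 and at most two nonzero coefficients per level, each of magnitude at most $1/2$. Taking products gives
$$\|V_x\|^2=L,\qquad \|q\|_\Psi^2\le L. \tag{1}$$

**Affinity:** The affinity of two probability laws is $\int\sqrt{dP\,dP'}$. It is multiplicative over independent samples. Le Cam's inequality [14, Lemma 2.3] says that $\int\min(dP,dP')$ is at least half its square.

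**Matrix Chernoff bound** [13, Theorem 1.1]: Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=I$. Then $\frac12I\preceq\sum_iX_i\preceq2I$, except with probability at most $2De^{-1/(8R)}$.

## 3 Method

### 3.1 Problem Formulation

A workload draws $c$ from a *center law* $\pi$ and, independently, $\ell$ from a *size law* supported on $[a,1/2]^d$, where $a>0$ is a constant. We consider three center laws:

- **Data-dependent:** $\pi=\mu$.
- **Loosely data-dependent:** $\pi$ is unknown and $\mu/2\le\pi\le2\mu$.
- **Uniform:** $\pi$ is Lebesgue measure on $[0,1]^d$.

The first and third come from [9] and are used in [3, 15]. The second measures what is lost when centers follow the data only roughly.

The size law is not specified in [15] beyond a cap on volume. We call it *fixed* if it is a point mass. We call it *diffuse* if, for some constant $A$,
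$$\Pr(\ell\in D,\ \ell+h\mathbf 1\notin D)\le Ah$$
for every $h>0$ and every downward-closed Borel set $D\subseteq\mathbb R^d$. This event meets each line $\{\ell_0+t\mathbf 1\}$ in a set of parameters $t$ of diameter at most $h$. Hence laws with a bounded density are diffuse, and so are cubes whose side has a bounded density.

A learner knows $M$, $r$, the size law and the integer floor $\tau\ge1$. It receives $N$ independent QFRs $(c,\ell,s)$, so it sees each predicate as issued. It then estimates the selectivity of a fresh query by some $\hat s$. With $\theta=\tau/M$, its *error* is
$$\mathbb E\,\frac{|\hat s(Q)-s(Q)|}{\max\{\theta,s(Q)\}}.$$
The expectation covers training, testing and the learner's randomness.

Throughout, $d\ge2$ and $N$ exceeds a constant. All constants, including $C$, depend only on $d$ and the size law. The notation $\tilde O$ hides a power of $\log(rN)$ and hides nothing that depends on $M$.

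### 3.2 Data-dependent Queries

Define
$$\beta=\frac12\ \text{ for a fixed size law},\qquad \beta=\frac d{2d-1}\ \text{ for a diffuse size law}.$$

**Theorem 1.** *Let the size law be fixed or diffuse, and let $r\ge C\sqrt N$. In the data-dependent model, every learner has error $\Omega(N^{-3\beta/2})$ on some relation. In the loose model, every learner has error $\Omega(N^{-\beta})$ on some relation and center law. These relations have $\Theta(\tau N)$ records.*

The proof is in Appendix A.2. The hard relation has heavy blocks along a surface on which no block dominates another. It also has a light background that generates queries with a corner on that surface. Such a query contains few records, so a small change to one block alters its count noticeably.

### 3.3 Calibration Approach

CalHist writes a new query as a linear combination of training queries plus a residual. Feedback gives the first part exactly, and the centers estimate the second.

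> **Algorithm 1: CalHist**
>
> 1. Split the QFRs into three batches of size $n=\lfloor N/3\rfloor$. Let $\pi_1,\pi_2$ be the empirical distributions of the centers in the first two batches.
> 2. Put $\lambda=16L\ln(2r^dn^2)/n$ and $\langle f,g\rangle_H=\pi_1(fg)+\lambda\langle f,g\rangle_\Psi$.
> 3. Draw $t$ uniformly from $\{1,\dots,n\}$. Let $P$ be the $H$-orthogonal projection onto the span of the first $t-1$ queries of the third batch.
> 4. **Output** the histogram $\nu(f)=\mu(Pf)+\pi_2(f-Pf)$.

The term $\mu(Pf)$ is a linear combination of observed selectivities. There is a vector $v$ in the span of step 3 with $\nu(f)=\pi_2(f)+\langle v,f\rangle_H$, and it is found by solving one linear system of order less than $n$. Every point mass and every box has $O(L)$ nonzero Haar coefficients. Hence $\nu$ has $O(NL)$ of them.

**Theorem 2.** *Let the size law be fixed or diffuse. On every relation, CalHist has error $\tilde O(N^{-3\beta/2})$ in the data-dependent model. If its answer is clipped to $[0,4\|q\|_H^2]$, it has error $\tilde O(N^{-\beta})$ in the loose model. Both bounds hold even without the floor.*

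The proof is in Appendix B.2. We note two consequences.

- In the data-dependent model with diffuse sizes, the exponent is $1$ for $d=2$ and $9/10$ for $d=3$. It decreases to $3/4$ as $d$ grows.
- The proofs give the lower bounds with $\beta=d/(2d-1)$ and the upper bounds with $\beta=1/2$ for *every* size law on $[a,1/2]^d$. Diffuse and fixed sizes are therefore the two extremes.

### 3.4 Uniform Queries

**Theorem 3.** *Consider the uniform model with $M\ge\tau N$, and put $\Lambda=\log_2(M/\tau)$.*

*(a) For every size law on $[a,1/2]^d$ and $r\ge C\sqrt N$, every learner has error $\Omega(\min\{1,\Lambda N^{-1/d}\})$ on some relation with $M$ records.*

*(b) If $\ell$ is uniform on $[a,2a]^d$ with $a\le1/4$, some learner has error $\min\{1,\tilde O(\Lambda N^{-1/d})\}$ on every relation with $M$ records.*

The proofs are in Appendices A.3 and B.3. The learner in (b) caps each answer using training queries that lie inside the test query. Its answers are not additive over disjoint ranges, and the next theorem shows that they cannot be.

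**Theorem 4.** *Consider the uniform model with $\ell$ uniform on $[a,2a]^d$, $a\le1/4$, $M\ge\tau$ and $r\ge CN$. Every learner that outputs a histogram has error $\Omega(\min\{1,M/(\tau N)\})$ on some relation consisting of $M$ identical records.*

The proof is in Appendix A.4.

## 4 Comparison to EquiHist, SpHist and ISOMER

These are worst-case results, so they do not conflict with the experiments in [15]. They do limit what can be proved for the methods tested there.

- EquiHist, SpHist and ISOMER all output histograms. Theorem 4 applies to them for any bucket layout, wavelet budget or training loss.
- Zero training loss does not imply the optimal data-dependent rate. A histogram can fit every QFR and still have error $\Omega(N^{-\beta})$ (end of Appendix A.2).
- The multi-dimensional experiments in [15] all use data-dependent centers. The choice matters. Ignoring logarithms, error $\epsilon$ costs at most $\epsilon^{-4/3}$ QFRs in that model, but at least $\epsilon^{-d}$ with uniform centers on large tables.

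## 5 Related Work

The closest work is [15] and the theory that followed it. Hu et al. [7] prove that selectivity functions are learnable for ranges of bounded VC dimension. Wu et al. [16] extend this to predictors induced by signed measures. Theorem 4 shows a cost of that restriction under relative error. Shen, Panigrahi and Roy [11] prove regret bounds for squared and absolute loss. Agarwal et al. [2] fit small distributions to selectivities, and Zeighami and Shahabi [19] bound model size. These results all measure additive error. Li et al. [8] bound the multiplicative error of sampling without feedback. We know of no earlier minimax rates for relative error from range feedback.

Adjusting a sample to match known totals is the calibration method of Deville and Särndal [5]. HASE [18] applies it to selectivity estimation. Portier and Segers [10] show that a growing family of control variates can beat the square-root rate. CalHist is an estimator of this kind. Our contribution is its analysis when the control variates are random range queries and the loss is relative.

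We also use Assouad's method [14], the Haar factorization of range queries as in [17], and the Prod update of Cesa-Bianchi, Mansour and Stoltz [4]. Antichains are a known source of the exponent $1/d$ in isotonic regression [6].

## 6 Conclusions

For query sides bounded below, the attainable relative error depends strongly on where queries are centered. Data-dependent centers give an exponent between $3/4$ and $1$ in every fixed dimension $d\ge2$. Uniform centers give at most $1/d$ on large tables.

We have not determined the powers of $\log(rN)$, the rates when sides can be arbitrarily short, or the uniform-model rate for size laws other than that of Theorem 3(b). We also do not know whether a nonnegative histogram can match CalHist.

## Appendix A: Proofs of the Lower Bounds

### A.1 Parity Blocks

Let $\rho\le r$ be a power of two with $k=\lfloor a\rho/2\rfloor\ge2$, and let $G_\rho=\{1/\rho,\dots,1\}^d\subseteq G$. For $z\in\{0,\dots,k-1\}^d$ define
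$$x_z=\mathbf 1-(2z+\mathbf 1)/\rho,\qquad B_z=x_z+\{0,1/\rho\}^d .$$
The *level* of the block $B_z$ is $|z|=\sum_iz_i$. There are at most $dk$ levels, each with at most $k^{d-1}$ blocks. Let $\chi_z(x_z+e/\rho)=(-1)^{|e|}$ for $e\in\{0,1\}^d$, and let $\chi_z$ vanish elsewhere.

All block coordinates exceed $1-a$, while every query has $c_i-\ell_i\le1-a$. A query therefore contains a block point $x$ exactly when $x\le c+\ell$. Say that $Q$ *hits* $z$ if $c+\ell\in x_z+[0,1/\rho)^d$. We use three facts.

- $\chi_z(Q)=1$ if $Q$ hits $z$, and $\chi_z(Q)=0$ otherwise, because the sum factors over coordinates.
- A query hits at most one $z$. If it hits $z$, it contains only $x_z$ from $B_z$, and it meets $B_{z'}$ only if $z'\ge z$.
- A query centered at a block point hits nothing, since then $c_i+\ell_i>1$.

Fix a set $Z$ of blocks, an integer vector $f$ and positive integers $\alpha_z$. For $\omega\in\{\pm1\}^Z$, consider the relation with counts
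$$f_\omega=f+\sum_{z\in Z}\omega_z\alpha_z\chi_z,$$
assumed nonnegative, and a center law $\pi_\omega$. All these relations have the same number of records.

**Lemma 5.** *Suppose that:*

1. *for each $z\in Z$, the workload restricted to queries hitting $z$ is the same measure for all $\omega$, of total mass $p$;*
2. *$\max\{\tau,f_\omega(Q)\}\le\alpha_z/\eta$ whenever $Q$ hits $z\in Z$;*
3. *$\pi_\omega$ and $\pi_{\omega'}$ have affinity at least $1-2^dp$ whenever $\omega,\omega'$ differ in one sign;*
4. *$(2^d+1)pN\le1/4$.*

*Then every learner has error at least $|Z|p\eta/4$ for some $\omega$.*

*Proof.* Let $\omega,\omega'$ differ only at $z$. Queries that do not hit $z$ have equal counts under the two relations. So the laws of one QFR have affinity at least $1-2^dp-p$. The laws $P,P'$ of the training set then have affinity at least $3/4$, which gives $\int\min(dP,dP')\ge1/4$.

On a test query hitting $z$, the two counts differ by $2\alpha_z$. The two losses of any answer therefore sum to at least $2\eta$. Thus these queries contribute at least $p\eta/2$ to the sum of the errors under $\omega$ and $\omega'$. Average over $\omega$ and sum over the disjoint hitting events. ∎

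### A.2 Proof of Theorem 1

Let $Z$ be a largest level and $K=|Z|$, so $K=\Theta(\rho^{d-1})$ and $K\ge2$. Distinct elements of $Z$ are incomparable.

For each admissible $\ell$ and each $z$, the cube $x_z-\ell+[0,1/\rho)^d$ lies in $(0,1)^d$ and contains exactly one point of $G_\rho$. That point is the only center in $G_\rho$ for which $Q(c,\ell)$ hits $z$. For a fixed size law, let $Y$ consist of these $K$ points. Otherwise let $Y=G_\rho$. Put $T=|Y|$.

Let $f$ place $\tau$ records on each point of $Y$, and a further $\tau T$ records on each point of each block in $Z$. Then $M=\tau T(1+2^dK)$. Take $\alpha_z=\tau\alpha$, for an integer $1\le\alpha\le T$ chosen below.

With centers drawn from $f/M$ or from $f_\omega/M$, condition 1 holds with $p=\tau/M$, because a hitting center is never a block point. A hitting query contains at most $\tau T$ background records and one point of the blocks in $Z$. Its count is at most $3\tau T$, so condition 2 holds with $\eta=\alpha/(3T)$.

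Choose the smallest admissible $\rho$ satisfying condition 4. Then $TK=\Theta(N)$ and $M=\Theta(\tau N)$. Since either $T=K$ or $T=\rho^d$, we get $T=\Theta(N^\beta)$ and $\rho=O(\sqrt N)$. Subject to condition 3, Lemma 5 gives error $\Omega(\alpha/T^2)$.

**Loose model.** Take $\alpha=\lfloor T/2\rfloor$ and $\pi_\omega=f/M$ for all $\omega$. This center law is admissible because $f/2\le f_\omega\le3f/2$. Condition 3 is immediate, and the error is $\Omega(1/T)$.

**Data-dependent model.** Take $\alpha=\lfloor\sqrt T\rfloor$ and $\pi_\omega=f_\omega/M$. Flipping a sign changes $2^d$ probabilities, each between the values $p(T'\pm\alpha)$ for some $T'\ge T$. Each change lowers the affinity by
$$p\left(T'-\sqrt{T'^2-\alpha^2}\right)\le p\alpha^2/T'\le p .$$
So condition 3 holds, and the error is $\Omega(T^{-3/2})$. ∎

For the claim in Section 4, take $\alpha=\lfloor T/2\rfloor$ and $\pi_\omega=f_\omega/M$. Each block is hit by no training query with probability at least $3/4$. Flip the signs of all such blocks. The resulting histogram fits every QFR and has expected error at least $\frac34Kp\cdot2\eta=\Omega(N^{-\beta})$.

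### A.3 Proof of Theorem 3(a)

With uniform centers, conditions 1 and 3 hold with $p=\rho^{-d}$. Choose $\rho=\Theta(N^{1/d})$ to satisfy condition 4.

Put $J=\min\{k,\lfloor\Lambda/(2d)\rfloor\}$, which is at least 1 for large $N$. The levels can be covered by at most $2dk/J$ windows of $J$ consecutive integers. Some window $Z=\{z:j-J<|z|\le j\}$ therefore has at least $Jk^{d-1}/(2d)$ blocks. For $z\in Z$ let $\alpha_z=\tau2^{j-|z|}$, and let $f=\alpha_z$ on $B_z$.

Since $N\le M/\tau$, the number of records used is at most
$$2^dk^{d-1}2^J\tau=O\big(\tau(M/\tau)^{1-1/(2d)}\big),$$
which is at most $M$ for large $N$. Put the remaining records at the point $\mathbf 1$, which no hitting query contains.

A query hitting $z$ has count at most $\sum_{z'\ge z}2^d\alpha_z2^{-|z'-z|}\le4^d\alpha_z$. Also $\alpha_z\ge\tau$, so condition 2 holds with $\eta=4^{-d}$. Lemma 5 gives error $\Omega(J/\rho)=\Omega(\min\{1,\Lambda N^{-1/d}\})$. ∎

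### A.4 Proof of Theorem 4

Let $h$ be the largest power of two not exceeding $\min\{a/4,1/(8N)\}$. Put all records at $x=(\frac12,\dots,\frac12)$, or all at $x'=x+(h,0,\dots,0)$. A random query separates these points with probability at most $2h$.

Run the learner on both relations with the same training queries and the same randomness. With probability at least $3/4$ it outputs the same histogram. It thus suffices to bound $E+E'$ from below, where $E,E'$ are the errors of an arbitrary fixed $\nu$ on the two relations.

Draw independent uniform variables
$$y_0\in(-3a,-\tfrac52a),\quad y_1\in(0,h),\quad y_2\in(\tfrac14a,\tfrac12a),\quad y_3\in(\tfrac52a,3a).$$
Independently draw the last $d-1$ sides $R$ from the workload, conditioned on containing $(\frac12,\dots,\frac12)$. This event has constant probability. Put $Q_{ij}=[\frac12+y_i,\frac12+y_j]\times R$.

For $ij\in\{01,13,02,23\}$, the first side has length in $[2a,4a]$ and midpoint in $[0,1]$. Relative to the workload, the laws of $Q_{01}$ and $Q_{13}$ therefore have density $O(1/h)$, and those of $Q_{02}$ and $Q_{23}$ have density $O(1)$.

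Almost surely $\nu(Q_{01})+\nu(Q_{13})=\nu(Q_{02})+\nu(Q_{23})$, so
$$1\le|1-\nu(Q_{02})|+|\nu(Q_{01})|+|\nu(Q_{13})|+|\nu(Q_{23})|.$$
Here $Q_{02}$ contains $x$, $Q_{01}$ misses $x'$, and $Q_{13}$ and $Q_{23}$ miss $x$. The loss on an empty query has denominator $\theta\le1$. Taking expectations gives $1\le O(1+\theta/h)(E+E')$. Since $h/\theta=\Theta(M/(\tau N))$, the theorem follows. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Three Lemmas

**Lemma 6.** *For any sequence of queries, let $w_t$ be the component of $q_t$ that is $\Psi$-orthogonal to $q_1,\dots,q_{t-1}$. Then $\|w_t\|_\Psi^2\le L$, every $w_t$ vanishes outside the union of the queries, and $\sum_tw_t(x)^2\le L^2$ for all $x$.*

*Proof.* The first claim follows from (1). The second holds because $w_t$ is a combination of the indicators. The vectors $\hat w_t$ are orthogonal, so Bessel's inequality gives $\sum_t\langle\hat w_t,V_x\rangle^2\le L\|V_x\|^2=L^2$. ∎

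**Lemma 7.** *For $0<h\le1$, the union of all queries with $s(Q^h)\le u$ has $\mu$-mass $O(uh^{1-d})$.*

*Proof.* Partition $[0,1]^d$ into $O(h^{1-d})$ boxes $S\times I$, where $S$ has sides at most $h$ and the interval $I$ has length at most $a$. Suppose such a query $Q$ meets $S\times I$. Its last side is longer than $I$, so it cuts out an initial or final segment $I_Q$ of $I$. Moreover,
$$Q\cap(S\times I)\subseteq S\times I_Q\subseteq Q^h .$$
The sets $G\cap(S\times I_Q)$ have mass at most $u$ and form two finite chains under inclusion. Their union has mass at most $2u$. ∎

**Lemma 8.** *For a diffuse size law, $\Pr(s(Q)\le u<s(Q^h))=O(h)$. If also $\pi\le2\mu$, this probability is $O(uh)$. For any size law, $\pi\le2\mu$ implies $\mathbb E[1/s]=O(1)$ and $\Pr(s\le u)=O(u)$.*

*Proof.* For each fixed $c$, the set $\{\ell:\mu(Q(c,\ell))\le u\}$ is downward closed. This proves the first bound conditionally on $c$.

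Now partition $[0,1]^d$ into $O(1)$ cells of side at most $a$. A query contains the cell $S$ of its center. Hence $\mathbb E[1/s]\le\sum_{\mu(S)>0}\pi(S)/\mu(S)=O(1)$. Also, $s\le u$ forces the center into a cell with $\mu(S)\le u$, which has probability $O(u)$. Multiplying by the conditional bound gives $O(uh)$. ∎

### B.2 Proof of Theorem 2

Let $Q_1,\dots,Q_n$ be the third batch, with selectivities $s_t$. Let $g_t$ be the component of $q_t$ that is $H$-orthogonal to the earlier queries. Given the index $t$ drawn by the algorithm, we may take $Q_t$ as the test query. The signed error before clipping is then
$$\xi_t=(\pi_2-\mu)(g_t).$$

**The norm.** Let $\mathcal E$ be the event, determined by the first batch, that for all $f$,
$$\tfrac12\big(\pi(f^2)+\lambda\|f\|_\Psi^2\big)\le\|f\|_H^2\le2\big(\pi(f^2)+\lambda\|f\|_\Psi^2\big). \tag{2}$$
If $\lambda>L$, this always holds, since $f(x)^2\le L\|f\|_\Psi^2$. Otherwise put $\Sigma=\mathbb E[V_cV_c^T]+\lambda I$, and apply the matrix Chernoff bound to the matrices $n^{-1}\Sigma^{-1/2}(V_cV_c^T+\lambda I)\Sigma^{-1/2}$, one for each center in the first batch. Their norms are at most $2L/(\lambda n)$, so $\mathcal E$ fails with probability at most $n^{-2}$.

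In all cases,
$$|\xi_t|\le2\|g_t\|_\infty\le2\sqrt{L/\lambda}\,\|q_t\|_H\le2\sqrt{n+L^2},$$
and the clipped answer is at most $4+4\lambda L$. The test query is independent of $\mathcal E$, and $\mathbb E[1/s]=O(1)$. So failure of $\mathcal E$ contributes $\tilde O(1/n)$ to the error. From now on, fix a first batch satisfying (2).

**Bound on the residuals.** We claim that in both models
$$\Phi:=n^{-3/2}\,\mathbb E\sum_{t=1}^n\frac{\|g_t\|_H}{s_t}=\tilde O(n^{-3\beta/2}). \tag{3}$$

For each power of two $u\in[1/n,1]$, call the queries with $u/2<s\le u$ a *band*. We will split the bands into $O(\log^2n)$ classes that do not depend on the sample.

Fix a class in band $u$, with probability $p>0$. Let $m$ be the expected mass of the union of its members among $Q_1,\dots,Q_n$. Then
$$m\le1,\qquad m\le npu. \tag{4}$$

Apply Lemma 6 to the subsequence of queries in this class. The vector $g_t$ has the least $H$-norm in $q_t+\operatorname{span}(q_1,\dots,q_{t-1})$, a set that contains $w_t$. By (2),
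$$\|g_t\|_H\le\|w_t\|_H\le2\sqrt{\mu(w_t^2)}+\sqrt{2\lambda L}. \tag{5}$$
Queries in no band have $s_t\le1/n$, and so $\|g_t\|_H^2\le\|q_t\|_H^2\le4/n+2\lambda L$. Since $\lambda L=\tilde O(1/n)$ and $\mathbb E[1/s]=O(1)$, these queries and the last term of (5) together contribute $\tilde O(1/n)$ to $\Phi$. This is within (3), because $3\beta/2\le1$.

For the first term of (5), Cauchy–Schwarz and Lemma 6 give
$$\mathbb E\sum_{Q_t\text{ in the class}}\sqrt{\mu(w_t^2)}\le\sqrt{np}\,\sqrt{L^2m}.$$
So the class contributes at most $4L\sqrt X/n$ to $\Phi$, where $X=pm/u^2$. It remains to choose the classes and bound $X$.

*Any size law.* Let each band be one class. Lemma 8 gives $p=O(u)$. By (4),
$$X^2=\Big(\frac pu\Big)^3\cdot\frac m{pu}\cdot m=O(n).$$
Thus $\sqrt X/n=O(n^{-3/4})$.

*Diffuse size law.* Let $h_0$ be the power of two in $(1/(2n),1/n]$. Classify a query in band $u$ by the largest $h\in\{1,\frac12,\dots,h_0\}$ with $s(Q^h)\le u$. Put it in a remainder class if there is no such $h$.

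For class $h$, Lemma 7 gives $m=O(uh^{1-d})$. Lemma 8 gives $p=O(uh)$, since either $h=1$ or $s(Q^{2h})>u$. For the remainder class, $p=O(u/n)$, and so $m=O(u)$ by (4). Every class therefore satisfies $p^{d-1}m=O(u^d)$. Using (4) again,
$$X^{2d-1}=\Big(\frac{p^{d-1}m}{u^d}\Big)^3\Big(\frac m{pu}\Big)^{d-2}m^{d-2}=O(n^{d-2}).$$
Thus $\sqrt X/n=O(n^{-3d/(4d-2)})$. This proves (3).

**Data-dependent model.** Condition on the third batch. Over the second batch, $\xi_t$ has mean zero and variance at most $\mu(g_t^2)/n\le2\|g_t\|_H^2/n$. Hence
$$\frac1n\,\mathbb E\sum_t\frac{|\xi_t|}{s_t}\le\sqrt2\,\Phi=\tilde O(n^{-3\beta/2}).$$

**Loose model.** By (2), $s_t\le4\|q_t\|_H^2\le16s_t+8\lambda L$. The relative error of the clipped answer is therefore at most
$$\frac{\min\{|\xi_t|,\ 16s_t+8\lambda L\}}{s_t}\le16\Big(\frac{|\xi_t|}{s_t}\Big)^{2/3}+\frac{8\lambda L}{s_t}.$$
The last term has expectation $\tilde O(1/n)$.

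Omit indices with $g_t=0$, where $\xi_t=0$. Since $|\pi-\mu|\le\pi$, we have $|(\pi-\mu)(f)|\le\sqrt2\|f\|_H$ for all $f$. The $g_t$ are $H$-orthogonal, so Bessel's inequality gives
$$\sum_t\frac{\big((\pi-\mu)(g_t)\big)^2}{\|g_t\|_H^2}\le2.$$
Over the second batch, $\xi_t$ has mean $(\pi-\mu)(g_t)$ and variance at most $2\|g_t\|_H^2/n$. It follows that $\mathbb E\sum_t\xi_t^2/\|g_t\|_H^2\le4$. Hölder's inequality now yields
$$\frac1n\mathbb E\sum_t\Big(\frac{|\xi_t|}{s_t}\Big)^{2/3}\le\Big(\frac1n\mathbb E\sum_t\frac{\xi_t^2}{\|g_t\|_H^2}\Big)^{1/3}\Big(\frac1n\mathbb E\sum_t\frac{\|g_t\|_H}{s_t}\Big)^{2/3}\le4^{1/3}\Phi^{2/3}.$$
By (3), this is $\tilde O(n^{-\beta})$. ∎

### B.3 Proof of Theorem 3(b)

Answering zero has error at most 1, so it suffices to attain $\tilde O(\Lambda N^{-1/d})$. We use two batches of size $n=\lfloor N/2\rfloor$. The first finds the scale of the answer, and the second estimates it at that scale.

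**Finding the scale.** Let $b(Q)$ be the maximum of $\theta$ and the selectivities of first-batch queries contained in $Q$. Let $u(Q)$ be the power of two in $[2^{d+1}b(Q),2^{d+2}b(Q))$. It lies in a fixed set of $O(\Lambda)$ values, and always
$$u(Q)\le2^{d+2}\max\{\theta,s(Q)\}. \tag{6}$$
We claim that
$$\Pr\big(s(Q)>u(Q)\big)=\tilde O(\Lambda n^{-1/d}). \tag{7}$$

For the test query, let $j_i\ge1$ be the least integer such that
$$\gamma_i:=a2^{-j_i}\le\min\{\ell_i-a,\ c_i,\ 1-c_i\}.$$
This minimum is then at most $2\gamma_i$. So each *type* $j=(j_1,\dots,j_d)$ has probability at most $\prod_i(2\gamma_i/a+4\gamma_i)\le3^d\kappa$, where $\kappa=2^{-|j|}$.

Put $\delta=(2/a)(\ln n/n)^{1/d}$. Types with $\kappa<2\delta$ have total probability $\tilde O(\delta)$. For each of the $O(\log^dn)$ other types, put $\epsilon=\delta/\kappa\le1/2$ and $Q^-=Q(c,\ell-\epsilon\gamma)$.

For $\sigma\in\{\pm1\}^d$, consider training queries $(c',\ell')$ such that, for every $i$,
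$$\ell_i-\gamma_i\le\ell_i'\le\ell_i-\gamma_i/2,\qquad \ell_i-\epsilon\gamma_i\le\sigma_i(c_i'-c_i)+\ell_i'\le\ell_i .$$
These conditions imply $\ell_i'\in[a,2a]$ and $0\le\sigma_i(c_i'-c_i)\le\gamma_i$, so $c'\in[0,1]^d$. Such a query lies inside $Q$. It contains the part of $Q^-$ in the orthant $\sigma$ at $c$. Its probability is
$$\prod_i\frac{\gamma_i}{2a}\,\epsilon\gamma_i=(a\delta/2)^d\kappa^{2-d}\ge\frac{\ln n}n .$$
Except with probability at most $2^d/n$, the first batch contains one for every $\sigma$. In that case $b(Q)\ge2^{-d}\max\{\theta,s(Q^-)\}$.

It remains to compare $Q$ with $Q^-$. Given $c$ and the type, each $\ell_i-a$ is independently uniform on $[\gamma_i,2\gamma_i)$ or on $[\gamma_i,a]$. Both intervals have length at least $\gamma_i$. So the conditional laws of $\ell$ and $\ell-\epsilon\gamma$ are within total variation distance $d\epsilon$.

The function $F(\ell)=\log_2\max\{1,\mu(Q(c,\ell))/\theta\}$ is nondecreasing, with values in $[0,\Lambda]$. Hence $F(\ell)-F(\ell-\epsilon\gamma)$ is nonnegative and has conditional mean at most $d\epsilon\Lambda$. By Markov's inequality, each type contributes at most $3^d\kappa\cdot d\epsilon\Lambda=O(\delta\Lambda)$ to the probability that this difference exceeds 1. Outside all these exceptional events,
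$$s(Q)\le2\max\{\theta,s(Q^-)\}\le2^{d+1}b(Q)\le u(Q).$$
This proves (7).

**Estimating at scale $u$.** Process the second batch in order, keeping only queries with $s\le u$. Let $W$ be the union of the kept queries, and let $w_1,w_2,\dots$ be their residuals from Lemma 6. Start with the constant vector $v_1=ur^{-d}$. For the $j$th kept query, predict
$$\mu(q_j-w_j)+v_j(w_j).$$
The first term is known from earlier feedback. The new feedback reveals the error $\zeta_j=(\mu-v_j)(w_j)$. With $\sigma_j=\operatorname{sign}\zeta_j$, update
$$v_{j+1}(x)=v_j(x)\big(1+\sigma_jw_j(x)/(2L)\big).$$

Let $v_*$ be the final vector. Lemma 6 gives $|w_j(x)|\le L$ and $\sum_jw_j(x)^2\le L^2$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and then $\ln y\le y-1$, we get
$$\frac1{2L}\sum_j\sigma_j\big(\mu(x)-v_j(x)\big)w_j(x)\le\mu(x)\ln\frac{v_*(x)}{v_1}+\frac{\mu(x)}4-v_*(x)+v_1\le\mu(x)\ln\frac{\mu(x)}{v_1}+v_1 .$$
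The left side vanishes outside $W$, and $\mu(x)\le u$ on $W$. Summing over $x\in W$ gives
$$\sum_j|\zeta_j|\le2L\big(\mu(W)\,d\ln r+u\big).$$

Split the kept queries according to whether $s(Q^h)\le u$. Lemmas 7 and 8 give $\mathbb E\mu(W)=O(uh^{1-d}+nhu)$. With $h=n^{-1/d}$, we obtain
$$\frac1n\,\mathbb E\sum_j|\zeta_j|=\tilde O(un^{-1/d}). \tag{8}$$

**The learner.** Draw $t$ uniformly from $\{1,\dots,n\}$, and run every scale on the first $t-1$ QFRs of the second batch. Given $Q$, take the prediction that scale $u(Q)$ would make if $Q$ were its next kept query. Clip it to $[0,u(Q)]$.

If $s(Q)>u(Q)$, the answer is an underestimate and the loss is at most 1. This case is covered by (7).

Otherwise, by (6), the loss is at most $2^{d+2}/u(Q)$ times the absolute error at scale $u(Q)$. Bound this by the sum of the corresponding terms over all scales $u\ge s(Q)$. Identifying $Q$ with the $t$th query of the batch, (8) shows that each scale contributes $\tilde O(n^{-1/d})$ in expectation. There are $O(\Lambda)$ scales, so the error is $\tilde O(\Lambda N^{-1/d})$. ∎
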